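# Exact delay conditions for distributed recursive algorithms with non-isolated equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Łojasiewicz-type inequality, the bounded iterates of a distributed recursive algorithm are shown to converge to a single equilibrium even when the equilibria form a continuum. For the stepsize $1/n$, it suffices that the conditional laws of the delays be dominated by a law with a finite logarithmic moment. This condition is exact, as is its analogue for every nonincreasing Robbins–Monro stepsize. For the stepsize $1/n$ and arbitrarily dependent delays, a logarithmic moment of order $3/2$ suffices and no lower order does.

**Keywords.** Distributed algorithms; unbounded delays; tapering stepsize; strict Liapunov systems; Łojasiewicz inequality.

## 1. Introduction

A processor in a distributed computation usually works with outdated values of the other processors' variables. Borkar & Phansalkar (1994) showed that the stepsize $1/n$ neutralizes such delays if they have a bounded conditional moment of some positive order. Their theorem gives convergence to a point for strict Liapunov systems with isolated equilibria. They noted that overparametrized models have non-isolated equilibria, and that other stepsizes remained to be explored.

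Later work widened the class of delays; see Borkar (1998) and Z Zhou *et al* (2021). Redder *et al* (2023) require only unconditional domination by a law with a positive moment, for delays that grow by at most one per step. They prove stability and convergence to an invariant *set*. This leaves open whether the iterates settle down or drift forever along a continuum of equilibria.

In the absence of delays, such drift is excluded by the Łojasiewicz inequality (Absil *et al* 2005; Tadić 2015; Dereich & Kassing 2021; Qiu *et al* 2024). The inequality has been applied to proximal methods with bounded delays by Y Zhou *et al* (2017). Kazemi & Wang (2019) allow unbounded delays with light enough tails, for example probabilities $O(k^{-s})$ with $s>4$. Hannah & Yin (2016) obtain convergence to a point under unbounded delays for nonexpansive maps.

We determine here how heavy the delays may be. Let $t_n$ be the sum of the first $n$ stepsizes, and let $\bar\tau$ dominate the conditional laws of the delays. Then convergence of bounded iterates to a point is guaranteed if and only if $E[t_{\bar\tau}]<\infty$. For the stepsize $1/n$ this reads $E[\log(1+\bar\tau)]<\infty$. If only the unconditional laws are dominated, the threshold moves to $E[\log^{3/2}(1+\bar\tau)]<\infty$. To our knowledge both thresholds are new.

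We use time windows as in Borkar & Phansalkar (1994), and a descent estimate over windows in the manner of Tadić (2015) and Qiu *et al* (2024). The new ingredient is lemma 2, a finite length estimate for descent inequalities whose memory is merely summable.

Section 2 sets out the model and some examples. Section 3 proves the convergence theorem and its two converses. Section 4 discusses their scope.

## 2. Problem description

Let $\|\cdot\|$ be the maximum norm and let $F:R^d\to R^d$ be locally Lipschitz. With $X(0)$ prescribed, consider

$$X(n+1)=X(n)+a(n)[Z(n)+M(n+1)],\tag{1}$$

$$Z_i(n)=F_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big).$$

The delays $\tau_{ij}(n)\in\{0,\dots,n\}$ and the noise $M(n+1)$ are $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$. Write

$$\tau(n)=\max_{i,j}\tau_{ij}(n),\qquad t_n=\sum_{k<n}a(k),\qquad \Gamma_n=1+\max_{k\le n}\|X(k)\|,$$

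and $E_F=\{z: F(z)=0\}$. We make the following assumptions.

**(A1)** $\{a(n)\}$ is positive and nonincreasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

**(A2)** At least one of the following holds.

(a) There is a nonnegative integer-valued random variable $\bar\tau$, with tail $q(k)=P(\bar\tau>k)$, such that

$$P(\tau(n)>k\mid\mathcal F_n)\le q(k)\quad\text{for all } n,k,\tag{2}$$

$$E[t_{\bar\tau}]=\sum_{k\ge0}a(k)q(k)<\infty.\tag{3}$$

(b) With probability one, for every $\epsilon>0$,

$$\sum_n a(n)\sqrt{t_n}\;I\{t_n-t_{n-\tau(n)}>\epsilon\}<\infty.\tag{4}$$

**(A3)** There is a continuously differentiable $V:R^d\to R$ with $\nabla V\cdot F<0$ outside $E_F$. Each point of $E_F$ is either isolated in $E_F$ or *regular*, as defined below.

**(A4)** $E[M(n+1)\mid\mathcal F_n]=0$ and $E[\|M(n+1)\|^2\mid\mathcal F_n]\le v(n)^2\Gamma_n^2$, where $v(n)\ge 0$ is deterministic and nonincreasing, and $\sum a(n)^{3/2}v(n)<\infty$.

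The model of Borkar & Phansalkar has $M\equiv0$, $a(0)=1$, $a(n)=1/n$ and isolated equilibria. By Markov's inequality, their moment condition gives (2) with $q(k)=O(k^{-b})$ for some $b>0$. It therefore satisfies (A1)–(A4). The key property used by Redder *et al* (2023) is that $t_n-t_{n-\tau(n)}\to0$ with probability one. This leaves only finitely many nonzero terms in (4).

Condition (4) also follows from the unconditional bound

$$P(\tau(n)>k)\le P(\bar\tau>k)\quad\text{for all } n,k,\tag{5}$$

with no restriction on dependence, if $\bar\tau$ has the moment in the last column below.

| Stepsize | Meaning of (3) | Sufficient for (4), given (5) |
|---|---|---|
| $1/n$ | $E[\log(1+\bar\tau)]<\infty$ | $E[\log^{3/2}(1+\bar\tau)]<\infty$ |
| $(n+1)^{-\alpha}$, $\frac12<\alpha<1$ | $E[\bar\tau^{1-\alpha}]<\infty$ | $E[\bar\tau^{3(1-\alpha)/(2\alpha)}]<\infty$ |

To see this, note that these stepsizes satisfy $t_n-t_{n-k}\le Cka(n)$ for $k\le n/2$. The indicator in (4) thus vanishes unless $a(n)\tau(n)>\delta$, for some $\delta=\delta(\epsilon)>0$. The mean of the series is then at most $E[t_N^{3/2}]$, where $N$ is the number of $n$ with $a(n)\bar\tau>\delta$. This gives the last column. For comparison, Redder *et al* require a moment of order greater than $1/\alpha$ in the second row.

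Call $\Phi:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and $\int_0^1\Phi(s)s^{-2}ds<\infty$. Then $\Phi(0)=0$ and $\sum_{j\ge0}2^j\Phi(2^{-j})<\infty$. A point $z\in E_F$ is *regular* if it has a neighbourhood on which $\nabla V$ is Lipschitz and

$$\nabla V(x)\cdot F(x)\le-c\|F(x)\|^2,\qquad\|\nabla V(x)\|\le C\|F(x)\|,\tag{6}$$

$$|V(x)-V(z)|\le\Phi(\|F(x)\|),\tag{7}$$

for some $c,C>0$ and some admissible $\Phi$. Here (6) is the usual angle and comparability condition for gradient-like systems (cf. Chill *et al* 2009).

We recall the gradient inequality (Łojasiewicz 1963; Kurdyka 1998): if $V$ is real analytic, or $C^1$ and semialgebraic, then near any $z$ one has $|V(x)-V(z)|\le C\|\nabla V(x)\|^{1+\eta}$ for some $C,\eta>0$. For such $V$, (7) follows from (6). Thus (A3) holds in the following cases, whatever the shape of $E_F$.

(i) *Gradient systems.* Take $F=-\nabla f$ and $V=f$, where $f$ is analytic, or semialgebraic with locally Lipschitz gradient. This covers least squares training of overparametrized networks with analytic activations on a finite data set.

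(ii) *Preconditioned systems.* Take $F(x)=-G(x)\nabla f(x)$ and $V=f$, with $f$ as in (i) and $G$ a locally Lipschitz field of positive definite matrices.

(iii) *Newtonian systems.* Take $\dot x=y$, $\dot y=-hy-\nabla f(x)$, with $h>0$ and $f$ analytic with bounded Hessian. The standard modified energy $V=\frac12y\cdot y+f(x)+\epsilon\, y\cdot\nabla f(x)$ satisfies (6) for small $\epsilon>0$.

## 3. Main result

We begin with two deterministic lemmas. Call a nonnegative sequence $\{r_l\}$ *negligible* if $\sum r_l^2/\beta_l<\infty$ for some positive, nonincreasing, summable $\{\beta_l\}$.

**Lemma 1.** *(i) Sums and positive multiples of negligible sequences are negligible. (ii) If $\{r_l\}$ is negligible, then $\sum r_l<\infty$ and $\sum(l+1)r_l^2<\infty$. (iii) If $r_l\ge0$ and $\sum\sqrt{l+1}\,r_l<\infty$, then $\{r_l\}$ is negligible.*

*Proof.* For (i), add the corresponding sequences $\{\beta_l\}$. For (ii), use the Cauchy–Schwarz inequality and $(l+1)\beta_l\le\sum_i\beta_i$. For (iii), take $\beta_l=2^{-l}+\sum_{i\ge l}r_i/\sqrt{i+1}$. This is summable, and $r_l^2/\beta_l\le\sqrt{l+1}\,r_l$. $\square$

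A *memory kernel* is an array $k_{li}\ge0$, $0\le i<l$, which is nonincreasing and summable in $l$ for each $i$, and which satisfies, for some $l_0$,

$$\sum_{i<l}k_{li}\le2\quad(l\ge l_0),\qquad\sum_{l>i}k_{li}\le2\quad(i\ge l_0).\tag{8}$$

For a nonnegative sequence $y$, put

$$p_l(y)=\sum_{i<l}k_{li}y_i,\qquad p_l^s=\sum_{i<\min(l,s)}k_{li}y_i,\qquad A_s=\sum_{l\ge s}(p_l^s)^2<\infty.$$

For $l\ge s\ge l_0$, the Cauchy–Schwarz inequality gives $p_l(y)^2\le2(p_l^s)^2+4\sum_{s\le i<l}k_{li}y_i^2$. Summing over $l$, as in Schur's test,

$$\sum_{l=s}^Np_l(y)^2\le2A_s+8\sum_{l=s}^Ny_l^2.\tag{9}$$

From now on $\theta=2^{-11}$.

**Lemma 2.** *Let $k$ be a memory kernel, $\{r_l\}$ negligible and $\Phi$ admissible. Suppose that $y_l\ge0$, that $W_l\to0$, and that for large $l$,*

$$y_l^2\le W_l-W_{l+1}+\theta\,p_l(y)^2+r_l^2,\qquad W_l\le\Phi(y_l).\tag{10}$$

*Then $\sum y_l<\infty$.*

*Proof.* Write $p_l=p_l(y)$, and increase $l_0$ so that (10) holds for $l\ge l_0$. Sum (10) from $s$ to $N$, use (9) and let $N\to\infty$. With $R_s=\sum_{l\ge s}r_l^2$, we get

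$$\sum_{l\ge s}y_l^2\le2\Phi(y_s)+4\theta A_s+2R_s,\qquad s\ge l_0.\tag{11}$$

In particular $y_l\to0$, and $p_l\to0$ by (9).

Let $\{\beta_l\}$ be associated with $\{r_l\}$ as in the definition, and set

$$h_l=\max(y_l,\;p_l/8,\;\beta_l),\qquad\sigma_j=\min\{l\ge l_0:h_l\le2^{-j}\},\quad j\ge0.$$

Since $0<h_l\to0$, the $\sigma_j$ are finite and nondecreasing, and tend to infinity. For $\sigma_j\le l<\sigma_{j+1}$ we have $h_l>2^{-j-1}$. Considering the cases $h_l=y_l$ and $h_l>y_l$ separately gives

$$y_l\le2^{j+1}y_l^2+p_l/8+\beta_l.$$

Put $Y_J=\sum_{l<\sigma_J}y_l$ and $P_J=\sum_{l\ge0}p_l^{\sigma_J}$. Then $\sum_{l<\sigma_J}p_l\le P_J$. By (8), $P_J\le C_0+2Y_J$ with $C_0$ independent of $J$. Applying (11) with $s=\sigma_j$,

$$Y_J\le Y_0+\sum_{j<J}2^{j}\big[4\Phi(2^{-j})+8\theta A_{\sigma_j}+4R_{\sigma_j}\big]+\frac{P_J}8+\sum_l\beta_l.\tag{12}$$

The terms involving $\Phi$ have a finite sum. Next, $\sigma_j\le l$ implies $2^j\le1/\beta_l$, so

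$$\sum_j2^jR_{\sigma_j}\le2\sum_lr_l^2/\beta_l<\infty.$$

Finally, let $j<J$ and $l\ge\sigma_j$. Monotonicity of the kernel gives $p_l^{\sigma_j}\le p_{\sigma_j}\le8\cdot2^{-j}$, and clearly $p_l^{\sigma_j}\le p_l^{\sigma_J}$. For any $b>0$, splitting the sum at $2^j=8/b$ shows that

$$\sum_{j\ge0}2^j\min(8\cdot2^{-j},b)^2\le32b,$$

and the same holds for $b=0$. Taking $b=p_l^{\sigma_J}$ and summing over $l$ yields $\sum_{j<J}2^jA_{\sigma_j}\le32P_J$.

Since $256\theta=1/8$, (12) becomes

$$Y_J\le C+P_J/4\le C+C_0/4+Y_J/2,$$

with $C$ independent of $J$. Hence $\{Y_J\}$ is bounded. $\square$

We return to (1), assuming (A1)–(A4). For $T\in\{1,\frac12,\frac13,\dots\}$, define

$$m_0=0,\qquad m_{l+1}=\min\{n:t_n\ge t_{m_l}+T\},\qquad I_l=\{m_l,\dots,m_{l+1}-1\}.$$

The lengths $T_l=t_{m_{l+1}}-t_{m_l}$ lie in $[T,T+a(m_l)]$, so $T_l\le2T$ for large $l$. Let $x_l=X(m_l)$. With maxima over $m_l\le n\le n'\le m_{l+1}$, let

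$$D_l=\max\|X(n')-X(n)\|,\qquad N_l=\max\Big\|\sum_{k=n}^{n'-1}a(k)M(k+1)\Big\|.$$

For $n\in I_l$, let $\zeta_n$ be the maximum of $\|X(k)-x_l\|$ over $n-\tau(n)\le k\le m_l$, or zero if this range is empty. Set $S_l=\sum_{n\in I_l}a(n)\zeta_n$.

**Lemma 3.** *There is a memory kernel and, with probability one, a negligible sequence $\{\rho_l\}$ such that for large $l$,*

$$S_l\le4T\,p_l(D)+\rho_l\Gamma_{m_{l+1}},\qquad N_l\le\rho_l\Gamma_{m_{l+1}}.$$

*Proof.* By lemma 1(i) we may treat the two bounds separately. Put $\alpha_l=a(m_l)$ and $\beta_l=\alpha_l+\sqrt{\alpha_l}\,v(m_l)$. This sequence is positive and nonincreasing. It is summable because

$$T\beta_{l+1}\le\sum_{n\in I_l}\big[a(n)^2+a(n)^{3/2}v(n)\big].$$

*The noise.* Define $\tilde N_l$ as $N_l$, with $M(k+1)/\Gamma_k$ in place of $M(k+1)$. Since $\Gamma_k$ is nondecreasing, summation by parts gives $N_l\le\Gamma_{m_{l+1}}\tilde N_l$. By Doob's inequality,

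$$E[\tilde N_l^2]\le C\sum_{n\in I_l}a(n)^2v(n)^2\le C'\beta_l^2.$$

Thus $\sum\tilde N_l^2/\beta_l$ has finite mean, and $\{\tilde N_l\}$ is negligible with probability one.

*The delays under (A2)(b).* Take $k_{l,l-1}=1$ and all other entries zero. If $n\in I_l$ and $n-\tau(n)\ge m_{l-1}$, then $\zeta_n\le D_{l-1}$. Otherwise $t_n-t_{n-\tau(n)}>T$. Hence

$$S_l\le T_lD_{l-1}+2\Gamma_{m_l}\sum_{n\in I_l}a(n)I\{t_n-t_{n-\tau(n)}>T\}.$$

As $t_n\ge lT$ on $I_l$, the last sums form a negligible sequence by (4) and lemma 1(iii).

*The delays under (A2)(a).* Take $k_{li}=q(m_l-m_{i+1})$, which is nonincreasing in $l$. For $l\ge i+2$, monotonicity of $q$ gives

$$Tk_{li}\le\sum_{n\in I_{l-1}}a(n)q(n-m_{i+1}),\qquad Tk_{li}\le\sum_{n\in I_{i+1}}a(n)q(m_l-n).$$

The first inequality yields

$$\sum_{l>i}k_{li}\le1+\frac1T\sum_{s\ge0}a(m_{i+1}+s)q(s).$$

Sum the second over $i$ and split the range of $n$ at $h=\lceil m_l/2\rceil$. This yields

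$$\sum_{i<l}k_{li}\le1+\frac1T\sum_{s\ge0}\big[a(\max(s,h))\,q(s)+a(s)\,q(\max(s,h))\big].$$

By (3) and dominated convergence, both series are finite and tend to zero, as $i\to\infty$ and $l\to\infty$ respectively. So $k$ is a memory kernel.

For $n\in I_l$ we have

$$\zeta_n\le\sum_{i<l}D_i\,I\{n-\tau(n)<m_{i+1}\}.$$

These $D_i$ are $\mathcal F_{m_l}$-measurable, so (2) gives $E[\zeta_n\mid\mathcal F_n]\le p_l(D)$. Set

$$w_n=\frac{a(n)\zeta_n}{2\alpha_l\Gamma_{m_l}}\in[0,1],\qquad\xi_l=\sum_{n\in I_l}\big(w_n-2E[w_n\mid\mathcal F_n]\big).$$

Since $e^w\le1+2w$ on $[0,1]$, successive conditioning gives $E[e^{\xi_l}]\le1$. Therefore $E[(\xi_l^+)^2]\le2$. By the definition of $\xi_l$,

$$S_l\le2T_l\,p_l(D)+2\alpha_l\xi_l^+\,\Gamma_{m_l}.$$

Since $\sum(\alpha_l\xi_l^+)^2/\beta_l$ has mean at most $2\sum\alpha_l<\infty$, the sequence $\{\alpha_l\xi_l^+\}$ is negligible with probability one. $\square$

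Fix a sample point at which lemma 3 holds for all the countably many $T$. Let $Q$ be a closed cube containing the iterates if these are bounded. When $F$ is globally Lipschitz, we also allow $Q=R^d$. Let $K\ge1$ be a Lipschitz constant for $F$ on $Q$.

For $n\in I_l$, each argument of $F$ in (1) lies in $Q$, within $D_l+\zeta_n$ of $x_l$. Hence, for large $l$,

$$N_l+\sum_{n\in I_l}a(n)\|Z(n)-F(x_l)\|\le\epsilon_l:=4KT\big(D_l+p_l(D)\big)+2K\rho_l\Gamma_{m_{l+1}}.\tag{13}$$

Consequently,

$$\|x_{l+1}-x_l-T_lF(x_l)\|\le\epsilon_l,\qquad D_l\le2T\|F(x_l)\|+\epsilon_l.\tag{14}$$

**Lemma 4.** *If the iterates are bounded, then $V(X(n))$ converges to a limit $V^*$, and the set $L$ of limit points of $\{X(n)\}$ is a compact connected subset of $E_F$.*

*Proof.* Take $Q$ compact and let $K'=\max_Q\|F\|$. Since $N_l\to0$, we have $\limsup D_l\le2K'T$. Since $k_{li}\to0$ for fixed $i$, (8) gives $\limsup p_l(D)\le4K'T$. Thus $\limsup\epsilon_l\le24KK'T^2$.

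Let $\gamma>0$. By (14) and the uniform continuity of $\nabla V$ on $Q$, we can choose $T$ so that for large $l$,

$$V(x_{l+1})\le V(x_l)+T_l\big(\nabla V(x_l)\cdot F(x_l)+\gamma\big),\tag{15}$$

and both $X(n)$ and $V(X(n))$ vary by at most $\gamma$ over $m_l\le n\le m_{l+1}$. In particular $X(n+1)-X(n)\to0$, so the compact set $L$ is connected.

By (A3) and (7), $V$ is locally constant on $E_F$. Hence $V(E_F\cap Q)$ is finite. If $V(X(n))$ does not converge, there is an interval $[c_1,c_2]$, $c_1<c_2$, which avoids this set and lies strictly between the lower and upper limits. Choose $\gamma<(c_2-c_1)/2$ such that $\nabla V\cdot F\le-\gamma$ on $Q\cap V^{-1}[c_1,c_2]$.

There are arbitrarily large $l$ with $V(x_l)\le c_1+\gamma$. This inequality passes from $l$ to $l+1$: use the bound on the variation if $V(x_l)<c_1$, and (15) otherwise. Thus $\limsup V(X(n))\le c_1+2\gamma<c_2$, a contradiction.

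If $z\in L\setminus E_F$, choose $\gamma$ with $\nabla V\cdot F\le-2\gamma$ within distance $2\gamma$ of $z$. Then (15) gives $V(x_{l+1})\le V(x_l)-\gamma T$ infinitely often. This contradicts the convergence of $V(X(n))$. $\square$

**Lemma 5.** *Given $c,C>0$, there are $T^*,C_2>0$, depending only on $c,C,K,d$, with the following property. Let $T\le T^*$. Suppose that for large $l$, (6) holds at $x_l$ and*

$$V(x_{l+1})\le V(x_l)+\nabla V(x_l)\cdot(x_{l+1}-x_l)+CD_l^2.\tag{16}$$

*Put $y_l=(T^2\|F(x_l)\|^2+D_l^2)^{1/2}$ and $W_l=36T(V(x_l)-V^*)/c$, where $V^*$ is any constant. Then for large $l$,*

$$y_l^2\le W_l-W_{l+1}+\theta\,p_l(y)^2+C_2\rho_l^2\Gamma_{m_{l+1}}^2.\tag{17}$$

*Proof.* Let $u_l=T\|F(x_l)\|$. By (6), (14) and (16),

$$T\big(V(x_{l+1})-V(x_l)\big)\le-cu_l^2+dCu_l\epsilon_l+CTD_l^2\le-\frac c2u_l^2+\frac{d^2C^2}{2c}\epsilon_l^2+CTy_l^2.$$

By (14), $y_l^2\le9u_l^2+2\epsilon_l^2$. Hence

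$$W_{l+1}-W_l\le-2y_l^2+C_1(\epsilon_l^2+Ty_l^2)$$

with $C_1=C_1(c,C,d)$. Since $D_i\le y_i$ for all $i$,

$$\epsilon_l^2\le48K^2T^2\big(y_l^2+p_l(y)^2\big)+12K^2\rho_l^2\Gamma_{m_{l+1}}^2.$$

So (17) holds with $C_2=12K^2C_1$ as soon as $C_1(48K^2T^2+T)\le\theta$. $\square$

These lemmas combine to give the convergence theorem.

**Theorem 1.** *Assume (A1)–(A4). The following hold with probability one on the event $\{\sup_n\|X(n)\|<\infty\}$.*

*(a) $X(n)$ converges to a single point of $E_F$. The limit is a given asymptotically stable equilibrium if and only if the iterates visit some compact subset of its basin of attraction infinitely often.*

*(b) If $M\equiv0$ and the limit is regular, then $\sum_n\|X(n+1)-X(n)\|<\infty$.*

*Moreover, this event has probability one if $F$ and $\nabla V$ are globally Lipschitz, (6) holds on all of $R^d$, and $V(x)\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Let $L$ and $V^*$ be as in lemma 4. Suppose first that every point of $L$ is regular. Cover $L$ by finitely many of the corresponding neighbourhoods. Since $V=V^*$ on $L$, there are $\eta,c,C>0$ and an admissible $\Phi$, all independent of $T$, such that the following hold for every $x$ within $\eta$ of $L$:

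- the inequalities (6) hold at $x$;
- $|V(x)-V^*|\le\Phi(\|F(x)\|)$;
- $V(x')\le V(x)+\nabla V(x)\cdot(x'-x)+C\|x'-x\|^2$ whenever $\|x'-x\|\le\eta$.

Choose $T\le T^*$ with $2K'T<\eta$. Then lemma 5 applies. Also $W_l\to0$, and for large $l$,

$$W_l\le(36T/c)\,\Phi(y_l/T).$$

The right side is an admissible function of $y_l$. As $\{\Gamma_n\}$ is bounded, the last term of (17) is at most the square of a negligible sequence. Lemma 2 gives $\sum D_l\le\sum y_l<\infty$, so $X(n)$ converges.

In addition, $\sum\epsilon_l<\infty$ by (8) and lemma 1(ii). When $M\equiv0$, (13) bounds the length of the path over $I_l$ by $2y_l+\epsilon_l$. This proves (b).

If some point of $L$ is not regular, it is isolated in $E_F$. The connected set $L$ then consists of that point alone. Thus $X(n)$ converges in either case. A compact set that is visited infinitely often contains the limit, and a basin of attraction contains only one equilibrium. Conversely, the basin contains a compact neighbourhood of that equilibrium. This proves (a).

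For the last assertion take $Q=R^d$. Then (6) and (16) hold for all $l$ with fixed constants, so (17) holds for small $T$, with $V^*=0$. For $l\ge s$,

$$\Gamma_{m_{l+1}}^2\le\Big(\Gamma_{m_s}+\sum_{i=s}^lD_i\Big)^2\le2\Gamma_{m_s}^2+2(l+1)\sum_{i=s}^ly_i^2.$$

By lemma 1(ii), we can take $s$ so large that $2C_2\sum_{l\ge s}(l+1)\rho_l^2\le1/4$. Summing (17) and using (9),

$$W_{N+1}+\frac12\sum_{l=s}^Ny_l^2\le W_s+2\theta A_s+2C_2\Gamma_{m_s}^2\sum_l\rho_l^2.$$

The right side does not depend on $N$. Since $V$ is bounded below and tends to infinity, $\{x_l\}$ and $\{D_l\}$ are bounded. Hence so is $\{X(n)\}$. $\square$

We turn to the converses, in which $M\equiv0$. Identify $R^2$ with the complex plane. We shall use the following fact twice. Suppose that

$$z(0)=1,\quad z(n+1)=(1+\mathrm i\varphi_n)z(n),\quad\varphi_n\ge0,\quad\sum\varphi_n=\infty,\quad\sum\varphi_n^2<\infty.\tag{18}$$

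Then $|z(n)|$ increases to a finite limit, while the argument of $z(n)$ increases to infinity in steps tending to zero. So $z(n)$ is bounded and its limit points fill a circle.

**Theorem 2.** *Let $\{a(n)\}$ satisfy (A1), and let $\bar\tau$ be any nonnegative integer-valued random variable with $E[t_{\bar\tau}]=\infty$. There are a system satisfying (A3) and delays satisfying (2) for which, with probability one, the iterates are bounded and do not converge. One can arrange either of the following.*

*(i) $F=-\nabla V$ with $V=\frac12(x_1-x_2)^2$, $\tau_{11}\equiv\tau_{22}\equiv0$, and $n-\tau(n)\to\infty$.*

*(ii) $F$ and $V$ are polynomial, and $\tau(n)=\min(\bar\tau_n,n)$ for independent copies $\bar\tau_n$ of $\bar\tau$.*

*Proof.* (i) The construction is in the spirit of the divergent agreement algorithms in Bertsekas & Tsitsiklis (1989, chapter 7). Let $B_n$ be independent Bernoulli variables with means $q(n)$, and let $\mathcal F_n=\sigma(B_k,k<n)$. The series $\sum a(n)(B_n-q(n))$ converges with probability one, so $\sum a(n)B_n=\infty$. Our delays will satisfy $\tau(n)\le nB_n$, which implies (2).

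Let $X(0)=(0,1)$ and $\Sigma(n)=X_1(n)+X_2(n)$. Without delays, $\Sigma$ is constant and $X_2(n)\to1/2$. Use no delays until the first time $s_0$ at which $a(s_0)\le1$, $X_2(s_0)\ne1$ and $B_{s_0}=1$. At that time take $\tau_{12}=s_0$ and $\tau_{21}=0$. With $s_1=s_0+1$,

$$\delta:=|\Sigma(s_1)-\Sigma(s_0)|=a(s_0)|1-X_2(s_0)|>0.$$

For $k\ge1$, starting at time $s_k$, take $\tau_{12}(n)=\tau_{21}(n)=B_n(n-s_{k-1})$. Then

$$\Sigma(n+1)-\Sigma(s_{k-1})=(1-a(n)B_n)\big(\Sigma(n)-\Sigma(s_{k-1})\big).$$

Hence there is a first time $s_{k+1}>s_k$ with $|\Sigma(s_{k+1})-\Sigma(s_{k-1})|\le2^{-k-1}\delta$. The next stage begins there.

By induction, $|\Sigma(s_{k+1})-\Sigma(s_k)|\ge\delta/2$ for all $k$, so the iterates do not converge. After $s_0$ each new coordinate is a convex combination of earlier ones, so they are bounded. Finally, $n-\tau(n)\ge s_{k-1}$ for $n\ge s_k$.

(ii) On $R\times R^2$ take $\dot w=-w/a(0)$, $\dot z=\mathrm iwz$ and $V=w^2$. On bounded sets $\|F\|$ is comparable to $|w|$, so (A3) holds. Start from $w(0)=z(0)=1$. Let the processors for $z$ read $w$ with delay $\min(\bar\tau_n,n)$, all other delays being zero. Then $w(n)=0$ for $n\ge1$. Thus $z$ satisfies (18) with $\varphi_n=a(n)I\{\bar\tau_n\ge n\}$, whose sum diverges as in (i). $\square$

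Next let the stepsize be $1/n$. Theorem 1 applies under the unconditional bound (5) when $E[\log^{3/2}(1+\bar\tau)]<\infty$. The exponent cannot be lowered.

**Theorem 3.** *Let $a(0)=1$, $a(n)=1/n$ and $0<\gamma<3/2$. There are a system satisfying (A3) and delays satisfying (5) with $E[\log^\gamma(1+\bar\tau)]<\infty$ for which the iterates are bounded and do not converge.*

*Proof.* Choose an even $\nu\ge2$ so large that, with $\mu=2\nu-2$,

$$\kappa:=\frac{\nu+\mu}{\mu+1}=\frac{3\nu-2}{2\nu-1}>\gamma.$$

*The system.* Let $\psi$ be a $C^2$ piecewise polynomial function with $\psi(s)=\operatorname{sgn}s$ for $|s|\ge1$. Put $f(x,y)=x^{2\nu}\psi(y/x^\nu)$ for $x\neq0$, and $f(0,y)=0$. For $x\ne0$,

$$f_x=2\nu x^{2\nu-1}\chi(y/x^\nu),\qquad f_y=x^\nu\psi'(y/x^\nu),\qquad\chi(s)=\psi(s)-\tfrac12s\psi'(s).$$

The gradient is continuous and vanishes on $x=0$. The second derivatives are bounded on bounded subsets of $\{x\ne0\}$. So $f$ is semialgebraic with locally Lipschitz gradient. Consider, on $R^6$,

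$$\dot x=-f_x,\quad\dot y=-f_y+w_1-w_2,\quad\dot w_1=-w_1,\quad\dot w_2=-w_2,\quad\dot z=\mathrm i|f_x|z.$$

With $V=f+w_1^2+w_2^2$,

$$\nabla V\cdot F\le-f_x^2-\tfrac12f_y^2-w_1^2-w_2^2.$$

On bounded sets, $\|F\|$ and $\|\nabla V\|$ are both comparable to $|f_x|+|f_y|+|w_1|+|w_2|$. Hence (A3) holds.

Take $w_1(0)=w_2(0)=z(0)=1$, so that $w_1(n)=w_2(n)=0$ for $n\ge1$. The only delays occur when the processor for $y$ reads $w_1$ or $w_2$ with delay $n$. Thus

$$y(n+1)=y(n)+a(n)(b_n-f_y),$$

where for $n\ge1$ we may choose $b_n=0$ (no delay) or $b_n=\pm1$ (delay $n$). For small positive $x$, the variable $u=x^{-\mu}/(2\nu\mu)$ satisfies

$$u(n+1)=u(n)+a(n)\,\chi\big(y(n)/x(n)^\nu\big)+O\big(a(n)^2x(n)^\mu\big).\tag{19}$$

*The delays.* Let $j_0$ be large. The constants below do not depend on it. For $j\ge j_0$, define epoch $j$ as $[s_j,s_{j+1})$, where $s_{j_0}=0$ and $s_{j+1}=s_j+j^\mu$. With $U$ uniform on $[0,1]$, put

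$$e_j=s_j+\frac{(1+U)j^\mu}5,\qquad\ell_j=\frac{j^\mu}2-\big((j+1)^\mu-j^\mu\big),\qquad J_j=[e_j,e_j+\ell_j].$$

Then $j^\mu/3\le\ell_j\le j^\mu/2$, and $J_j$ lies in epoch $j$, at distance at least $j^\mu/10$ from its ends.

Let $\bar u$ be the continuous function with $\bar u(0)=2j_0^\mu$, slope $-1$ on the intervals $J_j$, and slope $+1$ elsewhere. Then $\bar u(s_j)=2j^\mu$, and $j^\mu\le\bar u\le3j^\mu$ in epoch $j$.

Start with $x(0)>0$, $u(0)=\bar u(0)$ and $y(0)=j_0^{-\nu}$. From the first $n$ with $t_n\ge e_j$, use $b_n=-1$ until $y(n)\le-j^{-\nu}$. From the first $n$ with $t_n\ge e_j+\ell_j$, use $b_n=1$ until $y(n)\ge j^{-\nu}$. Call these runs *bursts*; we shall see that they do not overlap. Otherwise use $b_n=0$. Since $t_{n+1}\le2+\log n$ for $n\ge1$, we have $a(n)\le j^{-\nu}$ whenever $t_{n+1}\ge e_j-1$.

*The iterates.* We claim that for all $n$,

$$x(n)>0,\qquad|u(n)-\bar u(t_n)|\le1.\tag{20}$$

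Suppose this holds up to time $n$. For $k\le n$ with $t_k$ in epoch $j$, it gives $x(k)\le1/j$, and hence $|f_y|\le Cj^{-\nu}\le1/2$. During a burst, $y$ therefore moves in the direction of $b_k$ by between $a(k)/2$ and $3a(k)/2$ per step. Between bursts, $|y|\ge j^{-\nu}\ge x^\nu$, so $y$ is constant and $\chi=\operatorname{sgn}y$.

It follows that a burst in epoch $j$ starts with $|y|\le Cj^{-\nu}$, and is confined to times within $Cj^{-\nu}$ of the corresponding endpoint of $J_j$. Except for steps of total length $C'j^{-\nu}$ in epoch $j$, the value of $\chi$ in (19) equals the slope of $\bar u$ throughout $[t_k,t_{k+1}]$. Thus, for $j_0$ large,

$$|u(n+1)-\bar u(t_{n+1})|\le C''\sum_{j\ge j_0}j^{-\nu}+C''j_0^{-\mu}\sum_ka(k)^2\le1.$$

Also $x(n+1)=x(n)(1-2\nu a(n)x(n)^\mu\chi)>0$. This proves (20), and shows that $x$ and $y$ are bounded.

Across $J_j$, the function $\bar u$ falls by at least $j^\mu/3$ from a value at most $3j^\mu$. By (20), $x=(2\nu\mu u)^{-1/\mu}$ changes by at least $c/j$ there, for some $c>0$. Hence $\varphi_n=|x(n+1)-x(n)|$ has infinite sum, while $\varphi_n\le Ca(n)$. So $z$ satisfies (18), and the iterates are bounded but do not converge.

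*The law of the delays.* Let $t_n$ lie in epoch $j$. Then $\tau(n)\ne0$ only if an endpoint of $J_j$ is within $Cj^{-\nu}$ of $t_n$. Each endpoint is uniform on an interval of length $j^\mu/5$. Since $\log n\le t_n\le j^{\mu+1}$,

$$P(\tau(n)\ne0)\le Cj^{-\nu-\mu}\le C(\log n)^{-\kappa},\qquad n\ge2.$$

As $\tau(n)\le n$, (5) holds with $P(\bar\tau>k)=\min\{1,C'(\log(k+2))^{-\kappa}\}$. This law has a logarithmic moment of order $\gamma$, because $\gamma<\kappa$. $\square$

## 4. Concluding remarks

(i) The restriction to bounded iterates in theorem 1 cannot be dropped. It is needed, though not stated, in the theorem of Borkar & Phansalkar (1994) as well.

Take $d=1$, $F(x)=3|\sin x|$, $V=e^{-x}$, $X(0)=1$ and their stepsize. Independently for each $n\ge1$, let $\tau(n)=n$ with probability $1/n$, and $\tau(n)=0$ otherwise. All their hypotheses hold, with $b=1$. The iterates are nondecreasing, and a finite limit $z$ would be a zero of $F$. The error $e_n=z-X(n)$ would then satisfy $e_{n+1}\le(1-2/n)e_n$ for large $n$, so $e_n=O(n^{-2})$. But infinitely many steps are delayed, and each forces $e_n\ge F(1)/n$. Hence $X(n)\to\infty$ with probability one.

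Boundedness may be checked by the last part of theorem 1, or by a separate criterion such as that of Redder *et al* (2023).

(ii) For noise of constant variance, (A4) asks that $\sum a(n)^{3/2}<\infty$. For $a(n)=(n+1)^{-\alpha}$ this means $\alpha>2/3$. That is the range obtained without delays by Dereich & Kassing (2021) and Qiu *et al* (2024), so the delays do not narrow it.

(iii) Theorems 2 and 3 concern the whole class (A3), and their examples have continua of equilibria. They do not assert that the same moments are needed when all equilibria are isolated. The Liapunov function in theorem 3 has a locally Lipschitz gradient but is not analytic. We have not determined whether $3/2$ remains the threshold for analytic systems, nor the threshold under (5) for other stepsizes.
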